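# On the Exact Jacobian Norm of Recurrent Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

By how much can a random ReLU recurrent neural network (RNN) amplify a signal in $L$ steps? How wide must it be before no nearby weight matrix has exploding gradients? Allen-Zhu, Li and Song based their convergence proof for RNNs on an $O(L^3)$ bound for the state-to-state Jacobian, and conjectured that $O(1)$ is possible.

We show that the norm is $(1+o(1))\sqrt{2eL}$ for any fixed input once the width satisfies $m\gg L^3\log L$. At a larger polynomial width, this holds for all inputs at once and throughout training. The worst-case Lipschitz constant of the hidden state in the weights is then $\Theta(L^2)$.

We also show that the perturbation argument behind the convergence proof needs nearly cubic width. At $m=\Theta(L^3/\log^4L)$, there is a data set for which every ball around the initialization that contains a solution also contains superpolynomially large gradients.

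# 1 Introduction

An Elman network applies one matrix $W\in\mathbb R^{m\times m}$ at every step:
$$h_\ell=\phi(Wh_{\ell-1}+Ax_\ell),\qquad y_\ell=Bh_\ell,\qquad \phi(t)=\max(t,0).$$
Allen-Zhu, Li and Song [1] proved that gradient descent (GD) and SGD train it to small error, with width and running time polynomial in the sequence length $L$. Their proof rests on bounds for the Jacobian
$$J_{a\to b}=D_bW\cdots D_{a+1}W,$$
where the diagonal *gate* $D_\ell$ records the active neurons at step $\ell$. They prove $\|J_{a\to b}\|=O(L^3)$ at initialization and $O(L^7)$ on a ball containing the training trajectory.

**Weight Tying.** A feedforward network has fresh randomness in every layer. In an RNN all factors $W$ coincide, and each gate is a discontinuous function of that same matrix. Remark 4.1 of [1] poses the true size of the product as a problem in random matrix theory and conjectures an $O(1)$ bound.

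## 1.1 Our Question

- *What is the spectral norm of the Jacobian of a ReLU RNN?*
- *How small can the width be in an argument that controls a whole ball around the initialization?*

**Our Result.** The first question has an exact answer.

**Theorem** (informal). *If $L\to\infty$ and $m\gg L^3\log L$, then $\|J_{0\to L}\|=(1+o(1))\sqrt{2eL}$ with high probability.*

**Our Contribution.**

- We disprove the conjecture and determine three central estimates of [1].

| Quantity | Bound in [1] | Worst-case truth |
|---|---|---|
| Jacobian at initialization | $O(L^3)$, Lemma B.11 | $(1+o(1))\sqrt{2eL}$ |
| Jacobian during training | $O(L^7)$, Lemma C.7 | $(1+o(1))\sqrt{2eL}$ |
| Lipschitz constant of $W\mapsto h_L$ | $O(L^9)$, Claim G.2 | $\Theta(L^2)$ |

- We give an example in which the gradient upper bound of [1, Theorem 3] fails at width $\Theta(L^3/\log^4L)$, for every radius large enough to reach a solution.
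- We prove an energy inequality for products of one Gaussian matrix that has been altered on a subspace. It excludes outlying singular values without computing the network's trajectory.

## 1.2 Other Related Works

For independent layers, [2] proves an $O(\sqrt L)$ bound. Pennington, Schoenholz and Ganguli [13] used free probability to find the edge $2eL+O(1)$ of the limiting distribution of squared singular values. Our constant is the one they computed. Chen, Pennington and Schoenholz [7] developed the corresponding mean-field theory of RNNs, and Yang [17] proved asymptotic freeness for general architectures at fixed depth.

These works already suggest that the conjecture fails when $m\to\infty$ before $L$. A limiting distribution, however, gives no upper bound on the norm and no width at which the limit applies. We supply both for tied weights.

Without gates, $\sqrt L$ growth in the free limit is an instance of the strong Haagerup inequality of Kemp and Speicher [11]. Seleznova [14] showed that finite-width effects in linear recurrences begin at $m\asymp L^2$, and [15] studies singular values of large Ginibre powers. General comparisons of Gaussian matrices with free models appear in [3]. Bounding matrix moments through creation and annihilation operators on polynomials of bounded degree is also the approach of [4]. The new ingredient here is the energy that we propagate through the product.

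# 2 Notations and Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. The symbol $\mathsf{GS}$ denotes Gram–Schmidt orthonormalization, completed by a fixed rule when the vectors are dependent. Positive constants $c,C$ are absolute, and $c_\eta,C_\eta$ depend only on $\eta$. They may change between lines.

## 2.1 Elman Recurrent Neural Network

Let $L\ge2$ and $x_\ell\in\mathbb R^{d_x}$. Put $h_0=0$ and
$$g_\ell=Wh_{\ell-1}+Ax_\ell,\qquad D_\ell=\operatorname{diag}(\mathbf 1_{g_\ell\ge0}),\qquad h_\ell=D_\ell g_\ell .$$
An input is *admissible* if $\|x_1\|=1$ and $\|x_\ell\|\le1$ for all $\ell$.

At *random initialization*, $W$ and $A$ have independent $\mathcal N(0,2/m)$ entries. We write $\widetilde W$ for the initial matrix when it is to be perturbed. We need only scalar outputs, so $B$ is an independent standard Gaussian row vector.

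## 2.2 Objective and the Constant $\Lambda_k$

For one sequence the objective is $f(W)=\frac12\sum_{\ell=2}^L(Bh_\ell-y_\ell^*)^2$. As in [1], $\nabla f$ is given by the chain rule with gates $D_\ell$. For $k\ge1$ define
$$\Lambda_k=\min_{s>0}\,(1+2/s)(1+s)^k .$$
The minimizer solves $ks(2+s)=2(1+s)$, so it lies in $[1/k,2/k]$. Elementary estimates give
$$\max\{2k,\,2e(k-1)\}\le\Lambda_k\le e(2k+1).$$

# 3 Our Results

Fix $\eta\in(0,1)$.

**Theorem 1** (initialization). *Let $m\ge C_\eta L^3\log L$, and fix any input with $x_1\ne0$. With probability at least $1-e^{-c_\eta m/L^3}$, the following hold for all $0\le a<b\le L$, where $k=b-a$:*

- *$\|J_{a\to b}\|^2\le(1+\eta)\Lambda_k$;*
- *at least $c_\eta m/k$ squared singular values of $J_{a\to b}$ are at least $(1-\eta)\Lambda_k$.*

The conjecture in [1] concerns $WJ_{a\to b}$. For $b<L$ its norm lies between $\|J_{a\to b+1}\|$ and $\|W\|\|J_{a\to b}\|$, so it is $\Theta(\sqrt k)$ as well.

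**Theorem 2** (adversarial perturbation). *Let $m\ge C_\eta d_xL^{12}$. With probability at least $1-e^{-c_\eta m/L^{10}}$, for every admissible input and all $W,\breve W$ within spectral distance $c_\eta L^{-10}$ of $\widetilde W$,*
$$\big|\|J_{a\to b}(W)\|^2/\Lambda_{b-a}-1\big|\le\eta,\qquad \|h_\ell(W)-h_\ell(\breve W)\|\le C\ell^2\|W-\breve W\|$$
*for all $a<b$ and all $\ell$. For $n$ fixed inputs, $d_x$ may be replaced by $\log(2n)$.*

At the sufficiently large polynomial width assumed in [1], this ball contains the GD and SGD trajectories analyzed there.

**Theorem 3** (sharpness of $L^2$). *Fix $L\ge C$. Let $x_\ell$ be a fixed unit vector for $\ell\le L/2$ and zero afterwards. With probability tending to one as $m\to\infty$, the derivative of $W\mapsto h_L$ at initialization has norm at least $cL^2$ in some rank-one direction of unit norm.*

For the next result take $\|x_1\|=1$ and $x_2=\dots=x_L=0$. The labels are $y_2^*=Y\in[0,L]$, $y_L^*=1$, and zero otherwise.

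**Theorem 4** (nearby explosion). *Suppose $0<\omega\le c$, $L\omega^{2/3}\ge C\log L$ and $m\ge CL\omega^{-4/3}$. With probability $1-O(1/L)$ there is a rank-one $W'$ with $\|W'\|\le\omega$ such that, at $\widetilde W+W'$,*
$$\max_a\|J_{a\to L}\|\ge e^{cL\omega^{2/3}}\qquad\text{and}\qquad\|\nabla f\|_F^2\ge e^{cL\omega^{2/3}}f .$$

Simply rescaling $\widetilde W$ would give the smaller exponent $L\omega$.

**Corollary 3.1** (cubic width). *Let $L=\lfloor cm^{1/3}\log^{4/3}m\rfloor$ and $Y=5\log m$, so that $m=\Theta(L^3/\log^4L)$. With probability $1-o(1)$, every spectral or Frobenius ball centered at $\widetilde W$ that contains a point with $f\le1$ also contains a point with $\|\nabla f\|_F^2\ge m^{c\log m}f>0$.*

Theorem 3 of [1] requires $\|\nabla f\|_F^2\le\mathsf{poly}(L,\log m)\cdot mf$ throughout such a ball.

**Main Technical Theorem.** Our upper bounds come from the following statement, in which $U$, $G$ and the gates are deterministic.

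**Theorem 5.** *There is $\zeta=\zeta(\eta)>0$ with the following property. Let $m\ge C_\eta L^3\log L$, $0\le r\le L$ and $1\le k\le L$. Let $U,G\in\mathbb R^{m\times r}$ with $U^\top U=I$, and let $D_1,\dots,D_k$ be diagonal $0/1$ matrices with*
$$\|D_tG\|^2\le1+\zeta/L,\qquad \tfrac2m\operatorname{tr}D_t\le1+\zeta/L. \tag{3.1}$$
*Put $W=GU^\top+X(I-UU^\top)$, where $X$ has independent $\mathcal N(0,2/m)$ entries. Then*
$$\Pr\big[\|D_kW\cdots D_1W\|^2>(1+\eta)\Lambda_k\big]\le e^{-c_\eta m/L^3}.$$

**An Open Question.** We do not know whether Theorem 1 holds down to width about $L^2$, as the linear case suggests. The largest stable radius also remains open between the scales $L^{-10}$ and $L^{-3/2}$ of Theorems 2 and 4.

## 3.1 Conclusion

A wide ReLU RNN amplifies its worst direction by $\sqrt{2eL}$, whatever the data, and training near the initialization does not change this. Below nearly cubic width, the uniform gradient bounds used in [1] are false. This is a barrier to that method of proof. We do not claim that GD itself fails there.

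# PROOF SKETCH

# 4 Main Ideas

**Upper Bound.** The trajectory reveals $W$ only on an $L$-dimensional subspace, and the symmetry of ReLU gives (3.1) there. We regard a tangent vector as a polynomial in the remaining entries $X$. Multiplication by $X$ has a part that raises the degree and a part that lowers it. After gating, the first is almost an isometry. The second can increase the norm, but doing so depletes it. We therefore add its squared norm to an energy. A third term pays for the mass that leaves the revealed subspace.

**Lower Bound.** For gates independent of the weights, Wick's formula yields $\Omega(m/L)$ singular values near the edge. The dependence changes the product by rank at most $L^2$, which cannot remove them all.

**Explosion.** Without new inputs, the states approach one ray. A rank-one perturbation of norm $\alpha^{3/2}$ then opens an extra $\Theta(\alpha)$ fraction of the gates at every later step.

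# 5 Appendix Roadmap

Appendix A treats the revealed subspace. Appendices B and C prove Theorems 5 and 1. Appendices D, E and F prove Theorems 2, 3 and 4, and Appendix F also proves the corollary.

# Appendix

# A Basic Properties at Random Initialization

The first lemma is the conditioning device of [1, 5].

**Lemma A.1.** *Let $Z$ be independent of $W$. Let $v_1,\dots,v_r$ be queries, meaning that $v_j$ is a function of $Z,Wv_1,\dots,Wv_{j-1}$. Put $U=\mathsf{GS}(v_1,\dots,v_r)$, $G=WU$ and $P=I-UU^\top$. Then $G$ has independent $\mathcal N(0,2/m)$ entries and is independent of $Z$. Moreover, $U$ is a function of $(Z,G)$, and $W=GU^\top+XP$ for a copy $X$ of $W$ independent of $(Z,G)$.*

*Proof.* Given $Z$ and the first $j-1$ columns of $G$, column $j$ of $U$ is fixed. By induction and rotation invariance, $W$ retains its Gaussian law on the orthogonal complement of the earlier columns. Take $X=WP+G'U^\top$, with $G'$ a fresh copy of $G$. □

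We will append independent Gaussian columns to $G$ to form $H\in\mathbb R^{m\times r'}$. Write its rows as $\sqrt{2/m}\,\gamma_i$. Let $\widehat{\mathbb E}$ denote the average over the $\gamma_i$, and $\mathbb E$ the expectation over a standard Gaussian $\gamma\in\mathbb R^{r'}$.

**Lemma A.2.** *Let $\Delta\le c$ and $m\Delta^2\ge Cr'$. With probability at least $1-e^{-cm\Delta^2}$,*
$$\big|(\widehat{\mathbb E}-\mathbb E)[\mathbf 1_S\,p\,p']\big|\le\Delta\sqrt{\mathbb Ep^2\;\mathbb Ep'^2} \tag{A.1}$$
*for all affine functions $p,p'$ and all Boolean combinations $S$ of four affine halfspaces.*

*Proof.* Fix $p$ with $\mathbb Ep^2=1$, and let $T=m\sup_S|(\widehat{\mathbb E}-\mathbb E)\mathbf 1_Sp^2|$. The sets have VC dimension $O(r')$, and the envelope $p^2$ has bounded second moment. The maximal inequality for VC classes [16, Theorems 2.6.4 and 2.14.1] gives $\mathbb ET\le C\sqrt{r'm}$.

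The $i$-th Doob martingale difference of $T$ is bounded in absolute value by $p(\gamma_i)^2+1$. Bernstein's inequality for subexponential differences gives $\Pr[T>m\Delta/2]\le e^{-cm\Delta^2}$. Take a union bound over a $1/4$-net of at most $9^{r'+1}$ functions $p$. The norm of a symmetric bilinear form is at most twice its largest absolute diagonal value on this net. □

We record three consequences of (A.1).

**Gates.** For $q\ne0$, the symmetry $\gamma\mapsto-\gamma$ gives $\mathbb E[\mathbf 1_{q\cdot\gamma\ge0}\gamma\gamma^\top]=I/2$. Hence the gate $D$ of any vector $Hq$ with $q\neq0$ satisfies
$$\|H^\top DH-I\|\le2\Delta,\qquad|\tfrac2m\operatorname{tr}D-1|\le2\Delta. \tag{A.2}$$

**Forward Propagation.** The *standard exposure* uses $Z=A$, the queries $h_1,\dots,h_L$, and $H=[G,AV]$, where $V$ is an orthonormal basis of the span of the inputs. Then $r'\le2L$ and $g_\ell=Hq_\ell$ with $q_\ell=(U^\top h_{\ell-1},V^\top x_\ell)$. By induction $q_\ell\ne0$, every $D_\ell$ satisfies (A.2), and
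$$\|h_\ell\|^2=(1\pm2\Delta)\big(\|h_{\ell-1}\|^2+\|x_\ell\|^2\big). \tag{A.3}$$

**Contraction.** For unit vectors $q,q'$ at distance $d$,
$$\|\phi(Hq)-\phi(Hq')\|^2\le d^2(1-cd+2\Delta). \tag{A.4}$$
Indeed, if their angle is $\theta$, the arc-cosine formula [8] gives the expected value $d^2-\frac2\pi(\sin\theta-\theta\cos\theta)\le d^2-cd^3$. For the deviation, square the identity
$$\phi(q\cdot\gamma)-\phi(q'\cdot\gamma)=((q-q')\cdot\gamma)\int_0^1\mathbf 1_{(tq+(1-t)q')\cdot\gamma\ge0}\,dt$$
and apply (A.1) inside the double integral.

Let $F(u)=\phi(Wu)/\|\phi(Wu)\|$. Normalizing two vectors $y,y'$ leaves squared distance at most $\|y-y'\|^2/(\|y\|\|y'\|)$. So on unit vectors in the span of $U$, the map $F$ takes $d^2$ to at most $d^2(1-cd+C\Delta)$. While $d\ge C'\Delta$, each step increases $1/d$ by at least a constant. Thus two orbits that stay in this span satisfy
$$\|F^j(u)-F^j(u')\|\le C(1/j+\Delta). \tag{A.5}$$
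This is a finite-width form of the known $1/j$ decay of angles [10].

# B The Energy Inequality (Theorem 5)

Write $X=\sigma\xi$, where $\sigma^2=2/m$ and the $\xi_{ij}$ are standard Gaussians. Let $\mathcal P_N$ be the space of $\mathbb R^m$-valued polynomials in $\xi$ of degree at most $N$. In this appendix $\langle v,y\rangle=\mathbb E\,v^\top y$ and $|v|^2=\langle v,v\rangle$.

The adjoint of $\partial_{ij}=\partial/\partial\xi_{ij}$ is $\partial_{ij}^*=\xi_{ij}-\partial_{ij}$. Define
$$(\mathsf av)_i=\sigma\sum_j\partial_{ij}^*v_j,\qquad(\mathsf bv)_i=\sigma\sum_j\partial_{ij}v_j .$$
Then $Xv=\mathsf av+\mathsf bv$, and both $\mathsf a^*$ and $\mathsf b$ lower the degree.

## B.1 Tools

**Lemma B.1.** *For $v,y\in\mathcal P_N$ and a deterministic matrix $M$,*
$$|M\mathsf av|^2,\ |M\mathsf b^*v|^2\le\sigma^2\big(\|M\|_F^2+N\|M\|^2\big)|v|^2, \tag{B.1}$$
$$|\langle\mathsf b^*y,M\mathsf av\rangle|\le\sigma^2(N+1)\|M\|\,|y|\,|v|. \tag{B.2}$$

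*Proof.* We use the commutation rule $\partial_{ij}\partial_{kl}^*=\partial_{kl}^*\partial_{ij}+\delta_{ik}\delta_{jl}$. We also use $\sum_{ij}|\partial_{ij}v|^2\le N|v|^2$, which follows from the Hermite expansion. With $K=M^\top M$,
$$\sigma^{-2}|M\mathsf av|^2=\operatorname{tr}(K)|v|^2+\sum_{ijkl}K_{ik}\,\mathbb E[\partial_{kl}v_j\,\partial_{ij}v_l],$$
$$\sigma^{-2}\langle\mathsf b^*y,M\mathsf av\rangle=\langle v,My\rangle+\sum_{ijkl}M_{jk}\,\mathbb E[\partial_{kl}y_i\,\partial_{ij}v_l].$$
By Cauchy–Schwarz, the two sums are at most $N\|K\||v|^2$ and $N\|M\||y||v|$ in absolute value. Transposing $\xi$ exchanges $\mathsf a$ and $\mathsf b^*$. □

## B.2 One Step

Let $P=I-UU^\top$ and $0<\nu\le\min(1,s)$. Define the energy
$$Q(v)=|v|^2+\frac\nu s|U^\top v|^2+\frac1s|\mathsf bPv|^2 .$$

**Lemma B.2.** *Suppose $r+N+1\le\nu^2m$. Let $D$ be a diagonal $0/1$ matrix with $\|DG\|^2\le1+\nu$ and $\frac2m\operatorname{tr}D\le1+\nu$. Then for every $v\in\mathcal P_N$,*
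$$Q(DWv)\le(1+s+C\nu)\,Q(v),\qquad Q(v)\le(1+2/s)(1+2\nu)|v|^2 .$$

*Proof.* The factor multiplying $|v|^2$ in (B.1) is at most

- $2+2\nu^2$ for $M=P$;
- $1+3\nu$ for $M=D$ or $M=DP$;
- $4\nu^2$ for a contraction $M$ of rank at most $2r$.

Put $w=\mathsf bPv$. Duality gives $|w|^2\le(2+2\nu^2)|v|^2$, which proves the second claim. For the first, write
$$v'=DWv=v_1+v_2+Dw,\qquad v_1=DGU^\top v,\quad v_2=D\mathsf aPv .$$

Let $\Pi$ project onto the span of the columns of $DG$ and $DU$. For $y_0,y_1,y_2\in\mathcal P_N$,
$$|\Pi y_0+D\mathsf ay_1+DP\mathsf b^*y_2|^2\le(1+C\nu)\big(|y_0|^2+|y_1|^2+|y_2|^2\big).$$
Here the cross terms containing $\Pi$ are bounded by the low-rank case of (B.1), and the remaining one by (B.2). Set $\kappa^2=|\Pi w|^2+|\mathsf a^*Dw|^2$. By duality,
$$\kappa^2+|\mathsf bPDw|^2\le(1+C\nu)|w|^2. \tag{B.3}$$
In particular $\kappa\le C|v|$. We now bound the three terms of $Q(v')$.

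*First term.* Since $v_1=\Pi v_1$ and $|\Pi v_2|\le2\nu|v|$, we have $|v_1+v_2|^2\le(1+C\nu)|v|^2$. Also
$$\langle v_1+v_2,Dw\rangle=\langle v_1,\Pi w\rangle+\langle Pv,\mathsf a^*Dw\rangle\le(1+\nu)\kappa|v|.$$
Hence
$$|v'|^2\le|v|^2+2\kappa|v|+|w|^2+C\nu|v|^2. \tag{B.4}$$

*Second term.* We have $|U^\top v_2|\le2\nu|v|$ and $|U^\top Dw|\le|\Pi w|\le\kappa$. Moreover $|U^\top v_1|^2+|Pv_1|^2\le(1+\nu)|U^\top v|^2$. Squaring the triangle inequality and using (B.3),
$$|U^\top v'|^2\le|U^\top v|^2-|Pv_1|^2+2\kappa|v|+|w|^2+C\nu|v|^2. \tag{B.5}$$

*Third term.* The polynomial $Pv_1$ takes values in a fixed subspace of dimension at most $r$. So (B.1) and duality give $|\mathsf bPv_1|\le2\nu|Pv_1|$. By (B.2), $|\mathsf bPv_2|\le2\nu^2|v|$. Therefore
$$\begin{aligned}|\mathsf bPv'|^2&\le(1+4\nu)|\mathsf bPDw|^2+\nu|Pv_1|^2+C\nu^2|v|^2\\&\le(1+C\nu)|w|^2-\kappa^2+\nu|Pv_1|^2+C\nu^2|v|^2.\end{aligned} \tag{B.6}$$

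Add (B.4), (B.5) and (B.6) with weights $1$, $\mu=\nu/s$ and $1/s$. The terms $|Pv_1|^2$ cancel, leaving
$$Q(v')\le(1+C\nu)Q(v)+(1+\mu)\big(2\kappa|v|+|w|^2\big)-\kappa^2/s .$$
Maximizing over $\kappa$ bounds the last two terms by $(1+\mu)^2(s|v|^2+|w|^2)\le(s+3\nu)Q(v)$. □

## B.3 Proof of Theorem 5

Let $J=D_kW\cdots D_1W$, and let $s$ be the minimizer for $\Lambda_k$. For $\zeta\le1$ put
$$\nu=\zeta/L,\qquad p_0=\lfloor\zeta^2m/(4L^3)\rfloor,\qquad N=(p_0+1)L .$$
Then Lemma B.2 applies. Iterating it gives $|Jv|^2\le e^{C\zeta}\Lambda_k|v|^2$ on $\mathcal P_{N-k}$. Since $|J^\top v|^2=\langle v,JJ^\top v\rangle$, the same bound holds for $J^\top$ on $\mathcal P_{N-2k}$.

Apply $p$ alternating factors $J,J^\top,\dots$ to each standard basis vector and sum the squared norms. This gives
$$\mathbb E\operatorname{tr}(J^\top J)^p\le m(e^{C\zeta}\Lambda_k)^p\qquad(p\le p_0). \tag{B.7}$$
By Markov's inequality, $\|J\|^2>e^{(C+1)\zeta}\Lambda_k$ has probability at most $me^{-\zeta p_0}$. Choose $\zeta$ with $e^{(C+1)\zeta}\le1+\eta$. The width assumption absorbs the factor $m$. ∎

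A constant vector has $\mathsf bPv=0$, so $Q(v)\le2|v|^2$. The same iteration therefore also gives
$$\mathbb E\|J\|_F^2\le Cm. \tag{B.8}$$

# C Jacobian Norm at Random Initialization (Theorem 1)

We first consider $J'=D_kX\cdots D_1X$, with deterministic gates satisfying $|\frac2m\operatorname{tr}D_t-1|\le\zeta/L$.

**Lemma C.1.** *For every $p\ge1$,*
$$\mathbb E\operatorname{tr}(J'^\top J')^p\ge m\,(1-\zeta/L)^{kp+1}\,\frac{\Lambda_k^{p-1}}{7p^{3/2}}.$$

*Proof.* Every term in Wick's formula is nonnegative. Keep only the non-crossing pairings that match each $X$ with an $X^\top$. Such a pairing has $kp+1$ faces. It contributes $m2^{kp}$ times the product, over faces, of the normalized trace of the gates in that face [12, Lecture 22].

Between two matched letters there are equally many $X$'s and $X^\top$'s. So matched letters come from the same step, and each face contains copies of at most one $D_t$. The sum is therefore at least $m(1-\zeta/L)^{kp+1}M_p$, where $M_p$ is the limiting normalized moment for independent layers with gates of rank $m/2$.

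That limit has $S$-transform $(1+2z)^{-k}$ [12, 13]. Equivalently, $\Psi=\sum_{p\ge1}M_px^p$ solves $\Psi=xR(\Psi)$ with $R(z)=(1+z)(1+2z)^k$. Let $z_*$ minimize $R(z)/z$, whose minimum is $\Lambda_k$. By Lagrange inversion,
$$pM_p=[z^{p-1}]R^p\ge[z^{p-1}]R^{p-1}=\Lambda_k^{p-1}\Pr[S=p-1],$$
where $S$ has generating function $(R(z_*z)/R(z_*))^{p-1}$.

The variable $S$ is a sum of independent Bernoulli variables, with mean $p-1$ and variance at most $p$. An integer mean of such a sum is a mode [9]. Chebyshev's inequality puts mass $3/4$ on at most $5\sqrt p$ integers, so $\Pr[S=p-1]\ge1/(7\sqrt p)$. □

**Lemma C.2.** *Let $\zeta=\zeta(\eta)$ be small and $m\ge C_\eta L^3\log L$. With probability at least $1-e^{-c_\eta m/L^3}$, at least $c_\eta m/k$ squared singular values of $J'$ exceed $(1-\eta)\Lambda_k$.*

*Proof.* Let $\lambda_i$ be the eigenvalues of $J'^\top J'/\Lambda_k$, and let $n_\eta$ count those above $1-\eta$. Let $\mathcal G$ be the event that every consecutive subproduct, of any length $j\ge1$, has squared norm at most $2\Lambda_j$. Theorem 5 with $r=0$ gives $\Pr[\mathcal G^c]\le e^{-c_\eta m/L^3}\le m^{-4}$.

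Choose $p=p(\eta)$ with $C(1-\eta)^{p-1}\le1/(28p^{3/2})$, where $C$ is the constant in (B.8). Take $\zeta\le1/(4p)$. By Lemma C.1, (B.8) and Cauchy–Schwarz,
$$\frac m{14p^{3/2}\Lambda_k}\le\mathbb E\sum_i\lambda_i^p\le\frac m{28p^{3/2}\Lambda_k}+2^p\,\mathbb En_\eta+\Big(m\Pr[\mathcal G^c]\;\mathbb E\sum_i\lambda_i^{2p}\Big)^{1/2}.$$
The last term is $O(1/m)$ by (B.7). Thus $\mathbb En_\eta\ge2\beta m/k$ for some $\beta=\beta(\eta)>0$. Since $n_\eta\le m$, we get $\Pr[n_\eta\ge\beta m/k]\ge\beta/k$.

Let $\Phi(X)$ be the $\lceil\beta m/k\rceil$-th largest singular value of $J'$. Telescoping shows that $\|J'(X)-J'(X')\|\le Ck^2\|X-X'\|_F$ for $X,X'\in\mathcal G$. Extend $\Phi$ from $\mathcal G$ to a function $\bar\Phi$ with the same Lipschitz constant. Gaussian concentration gives
$$\Pr\big[|\bar\Phi-\mathbb E\bar\Phi|>\eta\sqrt{\Lambda_k}\big]\le2e^{-c\eta^2m/k^3}<\beta/(2k).$$
On the other hand, $\bar\Phi\ge\sqrt{(1-\eta)\Lambda_k}$ with probability at least $\beta/(2k)$. Hence $\mathbb E\bar\Phi\ge(\sqrt{1-\eta}-\eta)\sqrt{\Lambda_k}$. It follows that $\Phi\ge(\sqrt{1-\eta}-2\eta)\sqrt{\Lambda_k}$ with the required probability. Rescale $\eta$. □

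*Proof of Theorem 1.* Use the standard exposure with $\Delta=\zeta/(2L)$, and condition on $(A,G)$ satisfying (A.1). The gates are now fixed, and (A.2) implies (3.1). Theorem 5 gives the upper bound.

The matrix $W-X=(G-XU)U^\top$ has rank at most $L$. Replacing $W$ by $X$ therefore changes $J_{a\to b}$ by rank at most $kL$. This is less than half the count in Lemma C.2, so interlacing gives the lower bound. Finish with a union bound over $a,b$. ∎

# D Stability After Adversarial Perturbation (Theorem 2)

Fix an admissible reference input $\tilde x$, and mark its trajectory at $\widetilde W$ with tildes. Let $\alpha=c_\eta L^{-5}$ be small. Use the standard exposure with $\Delta=\alpha/10$. Call a diagonal matrix $\widehat D_\ell$ *close* if its entries lie in $[0,1]$ and it differs from $\widetilde D_\ell$ in at most $\alpha m$ places.

**Step 1: all close gates.** By the Gaussian norm bound and a union bound, with probability $1-e^{-\alpha m}$ every submatrix of $G$ with at most $\alpha m$ rows has squared norm at most $C(\alpha\log(e/\alpha)+L/m)$. So all close $0/1$ gates satisfy (3.1).

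There are at most $(e/\alpha)^{\alpha mL}$ sequences of such gates, few enough for a union bound in Theorem 5. By convexity in each gate, the conclusion extends to all close gates:
$$\|\widehat D_b\widetilde W\cdots\widehat D_{a+1}\widetilde W\|^2\le(1+\eta)\Lambda_{b-a}.$$
This product differs from $\widetilde J_{a\to b}$ by rank at most $\alpha mL$. By the count in Theorem 1, its squared norm is also at least $(1-\eta)\Lambda_{b-a}$.

Now let $\|W-\widetilde W\|\le\omega=c_\eta L^{-10}$. Let $K$ be the largest norm of such a product with $W$ in place of $\widetilde W$, including the empty product. Telescoping gives $K\le C\sqrt L+CL^{3/2}\omega K$. So $K\le C\sqrt L$, and replacing $\widetilde W$ by $W$ changes each product by at most $CL^2\omega\le\eta$.

**Step 2: the true gates are close.** Consider $W$ as above and an input with $\|x_\ell-\tilde x_\ell\|\le\omega$ for all $\ell$. We may assume $\|\widetilde W\|,\|A\|\le3$. We prove by induction that $\|g_\ell-\tilde g_\ell\|\le\theta:=C_1L^2\omega$.

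By (A.1) and (A.3), at most $3\Delta m$ coordinates of $\tilde g_\ell$ have magnitude below $\Delta\sqrt{2/m}$. The inductive bound thus allows at most $3\Delta m+\theta^2m/(2\Delta^2)\le\alpha m/2$ changes of gate. Hence $h_\ell-\tilde h_\ell=\widehat D_\ell(g_\ell-\tilde g_\ell)$, where the matrix $\widehat D_\ell$ of divided differences of $\phi$ is close. Next,
$$g_{\ell+1}-\tilde g_{\ell+1}=W(h_\ell-\tilde h_\ell)+(W-\widetilde W)\tilde h_\ell+A(x_{\ell+1}-\tilde x_{\ell+1}).$$
The last two terms have norm at most $C\sqrt L\,\omega$. Unrolling gives at most $L$ such contributions, each amplified by at most $C\sqrt L$. These constants do not depend on $C_1$, so the induction closes. Step 1 now proves the Jacobian estimate, after rescaling $\eta$.

**Step 3: two weight matrices.** The divided differences between the trajectories at $W$ and $\breve W$ are also close, because each trajectory changes at most $\alpha m/2$ gates per step. As in [1, Claim G.2],
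$$h_\ell-\breve h_\ell=\sum_{t\le\ell}\widehat D_\ell W\cdots\widehat D_{t+1}W\widehat D_t\,(W-\breve W)\,\breve h_{t-1}.$$
Each product and each $\breve h_{t-1}$ has norm $O(\sqrt\ell)$. This proves the Lipschitz bound.

The failure probability for one reference input is $e^{-c_\eta m/L^{10}}$. Take a union bound over an $\omega$-net of at most $(3/\omega)^{d_xL}$ admissible inputs. For $n$ fixed inputs take $x=\tilde x$, in which case the bound on $\|A\|$ is not needed. ∎

# E Lower Bound on the Lipschitz Constant (Theorem 3)

Use the standard exposure with $\Delta=m^{-1/4}$. By (A.3), $\|h_t\|^2=(1+o(1))\lfloor L/2\rfloor$ for $t\ge L/2$. By (A.5) and (A.1), for $t,t'\ge3L/4$ the normalized states are within $C/L$ of each other, and $D_t,D_{t'}$ differ in at most $Cm/L$ places.

For each choice of nonzero gates, every preactivation is a nonzero polynomial in $(W,A)$. So $h_L$ is almost surely differentiable on our event. Put $u=h_L/\|h_L\|$. The derivative in direction $vu^\top$ is $Rv$, where
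$$R=\sum_{j=0}^{L-2}\mu_jY_j,\qquad Y_j=J_{L-j\to L}D_{L-j},\qquad\mu_j=\langle u,h_{L-j-1}\rangle .$$
Here $0\le\mu_j\le C\sqrt L$, and $\mu_j\ge c\sqrt L$ for $j\le L/5$.

Replacing $W$ by $X$ changes $R$ by bounded rank and bounded norm, as $m\to\infty$. Conditionally on $(A,G)$, normalized traces of fixed words in $X,X^\top$ and the gates equal their non-crossing Wick sums up to $o(1)$ in probability. All terms of these sums are nonnegative. The word $Y_iY_j^\top$ contributes $1/2$ if $i=j$ and zero otherwise, so
$$\tfrac1m\operatorname{tr}RR^\top\le CL^2 .$$

For the fourth moment put $\ell=\lfloor cL\rfloor$. Keep the words $Y_iY_j^\top Y_kY_l^\top$ with $i+k=j+l$ and all four indices in $[\ell/2,\ell]$. There are $\Omega(L^3)$ of them.

A non-crossing pairing of such a word is determined by the number of pairs joining its first two blocks. This number ranges from $\max(0,j-k)$ to $\min(i,j)$. So each word has $1+\min(i,j,k,l)=\Omega(L)$ pairings.

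A face containing $n$ gates has normalized trace at least $\frac12(1-Cn/L)$. There are at most $4\ell+4$ gates in all, and one more face than there are pairs. Each pairing therefore contributes at least $\frac12(1-C(4\ell+4)/L)\ge\frac14$. Including the four factors $\mu$, we obtain $\frac1m\operatorname{tr}(RR^\top)^2\ge cL^6$. Thus
$$\|R\|^2\ge\frac{\operatorname{tr}(RR^\top)^2}{\operatorname{tr}RR^\top}\ge cL^4.\qquad∎$$

# F Exploding Gradients Near Initialization (Theorem 4)

Put $\alpha=(\omega/2)^{2/3}$, $T=\lceil1/\alpha\rceil\le L/2$ and $\Delta=\zeta\alpha$. The absolute constant $\zeta\le1$ is chosen in Step 3.

**Construction.** Let $\tilde u_\ell$ be the normalized states at $\widetilde W$, and let $u=\tilde u_T$. Define
$$E=\{i:|(\widetilde Wu)_i|\le\alpha\sqrt{2/m}\},\qquad\psi=\alpha\sqrt{2/m}\;\mathbf 1_E,\qquad W=\widetilde W+\psi u^\top .$$
Let $h_\ell$, $D_\ell$ and $u_\ell=h_\ell/\|h_\ell\|$ refer to $W$. Draw an independent $\chi\sim\mathcal N(0,\frac2mI)$. The tangent vectors in direction $\chi u_1^\top$ are
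$$z_1=0,\qquad z_{\ell+1}=D_{\ell+1}\big(Wz_\ell+\langle u_1,h_\ell\rangle\chi\big).$$

The vectors $\tilde u_\ell$, then $u_\ell$, then $z_\ell$ form $3L$ queries to $\widetilde W$, with $Z=(A,\chi)$. Apply Lemma A.2 to $H=[G,\chi]$. We may also assume $0.9\le\|h_1\|\le1.1$ and $\|\chi\|\le2$. These events fail with probability $O(e^{-L})$.

By (A.1), $|E|\le2\alpha m$, so $\|\psi\|\le2\alpha^{3/2}=\omega$. Also by (A.1), the rows of $H$ indexed by $E$ form a matrix of squared norm at most $4\alpha$.

**Step 1: the states stay near $u$.** Let $d_\ell=\|u_\ell-\tilde u_\ell\|$, so $d_1=0$. States are nonnegative, so $\lambda_\ell=\langle u,u_\ell\rangle\in[0,1]$. Hence $\phi(Wu_\ell)-\phi(\widetilde Wu_\ell)$ lies between $0$ and $\psi$ coordinatewise.

This vector is supported on $E$. Its inner product with $\phi(\widetilde Wu_\ell)-\phi(\widetilde W\tilde u_\ell)$ is therefore at most $4\alpha^2d_\ell$. By (A.4) and normalization,
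$$d_{\ell+1}^2\le d_\ell^2-cd_\ell^3+C(\alpha d_\ell^2+\alpha^2d_\ell+\alpha^3).$$
So $d_\ell$ decreases whenever it exceeds a large constant times $\alpha$, and it remains $O(\alpha)$. By (A.5), $\|\tilde u_\ell-u\|=O(\alpha)$ for $\ell\ge T$. Thus, with $K$ independent of $\zeta$,
$$\|u_\ell-u\|\le K\alpha\qquad(\ell\ge T). \tag{F.1}$$

**Step 2: the extra gates give a gain.** Put $q_*=(U^\top u,0)$ and $q_\ell=(U^\top u_\ell,0)$. Neuron $i$ is active at step $\ell+1$ exactly when $q_\ell\cdot\gamma_i\ge0$ or $\gamma_i$ lies in
$$S_\ell=\{\gamma:\ |q_*\cdot\gamma|\le\alpha,\ -\lambda_\ell\alpha\le q_\ell\cdot\gamma<0\}.$$
Let $M_\ell=D_{\ell+1}(H+\psi q_*^\top)$ and $\Sigma_\ell=2\,\mathbb E[\mathbf 1_{S_\ell}\gamma\gamma^\top]\succeq0$. By (A.1) and the definition of $S_\ell$,
$$\|M_\ell^\top M_\ell-I-\Sigma_\ell\|\le C(\Delta+\alpha^{3/2}),\qquad\|\Sigma_\ell q_\ell\|\le C\alpha^2. \tag{F.2}$$

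For $\ell\ge T$, write $q_\ell=\lambda_\ell q_*+\theta q_\perp$ with $q_\perp$ a unit vector orthogonal to $q_*$. By (F.1), $|\theta|\le K\alpha$ and $\lambda_\ell\ge1/2$. So $S_\ell$ contains the set
$$\{q_*\cdot\gamma\in[-2\alpha/3,-\alpha/3],\ \ |q_\perp\cdot\gamma|<1/(6K)\},$$
which has probability $\Omega(\alpha)$. Conditioned on this set, the coordinates of $\gamma$ in an orthonormal basis extending $q_*,q_\perp$ are independent. All but the first have variance $\Omega(1)$. Hence, for some $c_1\in(0,1)$ independent of $\zeta$,
$$v^\top\Sigma_\ell v\ge4c_1\alpha\big(\|v\|^2-\langle v,q_*\rangle^2\big)\qquad(\ell\ge T). \tag{F.3}$$

**Step 3: the tangent grows.** Let $\bar z_\ell=(U^\top z_\ell,\langle u_1,h_\ell\rangle)$. Then
$$z_{\ell+1}=M_\ell\bar z_\ell,\qquad h_{\ell+1}=\|h_\ell\|M_\ell q_\ell,\qquad\|\bar z_\ell\|\ge\|z_\ell\|.$$
Define the cosine $\rho_\ell=|\langle\bar z_\ell,q_\ell\rangle|/\|\bar z_\ell\|$ and the gain $\tau_\ell=\|M_\ell\bar z_\ell\|/\|\bar z_\ell\|$. With $\varepsilon=C(\Delta+\alpha^{3/2})$, the bounds (F.2) imply
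$$\|M_\ell q_\ell\|=1\pm\varepsilon,\qquad\tau_\ell\ge1-\varepsilon,\qquad\rho_{\ell+1}\le\frac{\rho_\ell+\varepsilon}{(1-\varepsilon)\tau_\ell}.$$
Choose $\zeta$ and the upper bound on $\omega$ so that $\varepsilon\le c_1\alpha/100$ and $K\alpha\le1/4$.

Since $\rho_1=0$ and $T\varepsilon\le1/50$, we get $\rho_T\le1/4$ and $\|\bar z_T\|\ge1/2$. If $\ell\ge T$ and $\rho_\ell\le1/4$, then (F.1)–(F.3) give $\tau_\ell\ge1+c_1\alpha$, and hence $\rho_{\ell+1}\le1/4$.

Put $\Gamma=e^{c_1\alpha L/100}$. By hypothesis it exceeds $L^2$ and any prescribed constant. We have shown that
$$\|z_L\|\ge\Gamma^{25}/2,\qquad\max_\ell\|h_\ell\|\le2\Gamma .$$

**Step 4: the Jacobian and the gradient.** We have $z_L=\sum_{t=2}^L\langle u_1,h_{t-1}\rangle J_{t\to L}D_t\chi$. So some $J_{t\to L}$ has norm at least $\Gamma$.

Nothing so far depends on $B$. The expression
$$\langle\nabla f,\chi u_1^\top\rangle=\sum_{\ell\ge2}(Bh_\ell)(Bz_\ell)-B(z_L+Yz_2)$$
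is a polynomial of degree at most two in $B$. Its even and odd parts are orthogonal, so its root mean square is at least $\|z_L+Yz_2\|\ge\Gamma^{24}$.

The Carbery–Wright inequality [6] states that a Gaussian polynomial of degree at most two has magnitude below $t$ times its root mean square with probability $O(\sqrt t)$. Hence $\|\nabla f\|_F\ge\Gamma^{22}/2$ with probability $1-O(1/\Gamma)$. Also $\mathbb E_Bf\le\Gamma^4$, so $f\le\Gamma^5$ with probability at least $1-1/\Gamma$. Together these give $\|\nabla f\|_F^2\ge\Gamma f$. ∎

*Proof of Corollary 3.1.* Put $\omega=\log m/\sqrt m$. With probability $1-o(1)$, we have $|B\tilde h_2|\le\log m$ and $\|B\|\|h_1\|\le2\sqrt m$. Every $W$ within spectral distance $\omega$ of $\widetilde W$ then has $|y_2|\le3\log m$, and so $f>1$. A ball containing a point with $f\le1$ must therefore have radius greater than $\omega$.

Theorem 4 applies with $L\omega^{2/3}=\Theta(\log^2m)$. Its perturbation has rank one, so it lies in the ball in either norm. ∎
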